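\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts, latexsym}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title[Fisher information of arbitrary entries]{\bf Fisher information approximation of arbitrary entries of random orthogonal matrices by Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Gamma_n$ be a Haar distributed $n\times n$ orthogonal matrix and let $S$ be a set of $k$ positions, with at most $d$ in each row and column. Let $N(S)$ be the sum of $3k/2$, the number of pairs in $S$ sharing a row or a column, and the number of rectangles with all four corners in $S$. We study the Fisher information $I(X_S)$ of the entries of $\sqrt n\,\Gamma_n$ in $S$ relative to independent standard normals. We prove that
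$$I(X_S)=\frac{N(S)}{n^2}\Big(1+O\Big(\frac dn\Big)\Big)$$
whenever $d\le cn$, where $c>0$ is an absolute constant. With no condition on the sets, $I(X_S)\to0$ if and only if $N(S)=o(n^2)$. This extends the theorem of Chen, Ma, Xie and Yao from submatrices to general sets of entries and adds an error term of optimal order. For a $p\times q$ submatrix with $p+q\le n-4$ we compute the Fisher information exactly. The expansion is derived from one for orthonormal linear functionals of $\Gamma_n$, valid under the analogue of $d\le cn$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Gamma_n=(\gamma_{ij})$ be Haar distributed on the orthogonal group $O(n)$. Denote by $Z_n$ its upper-left $p\times q$ block and by $G_n$ a $p\times q$ matrix of independent standard normals. The comparison of $\sqrt nZ_n$ with $G_n$ is a classical problem; for its early history see Diaconis and Freedman \cite{DF87} and Diaconis, Eaton and Lauritzen \cite{DEL}. Jiang \cite{Jiang06} showed that the total variation distance vanishes when $p$ and $q$ are $o(\sqrt n)$. Jiang and Ma \cite{JM19} and Stewart \cite{St20} relaxed the condition to $pq=o(n)$. The paper \cite{JM19} also covers the Kullback-Leibler divergence and shows that the condition is sharp.

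By the logarithmic Sobolev and Pinsker inequalities, the Fisher information controls both of these distances. Chen, Ma, Xie and Yao \cite{CMXY} proved that it too vanishes when $pq=o(n)$. For $q\le p=o(n)$ they state the formula
\begin{equation}\label{old}
I(\mathcal L(\sqrt nZ_n)|\mathcal L(G_n))=\frac{p^2q(q+1)}{4n^2}(1+o(1)).
\end{equation}
Their proof starts from the explicit density of $Z_n$, and so it is tied to rectangular blocks.

Other collections of entries have been studied in weaker distances. Meckes \cite{Meckes08} treated one linear functional of $\Gamma_n$ in total variation. Chatterjee and Meckes \cite{CM08} proved that any $o(n)$ orthonormal linear functionals are asymptotically Gaussian in the $L^1$-Wasserstein distance. We have not found a corresponding result for the Fisher information. No formula for the density is available in general, and even finiteness of the Fisher information needs a proof. In this paper we determine exactly which sets of entries are asymptotically Gaussian in Fisher information.

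We keep the normalization of \cite{CMXY}. Let $g$ be the standard Gaussian density on $\R^k$. For a random vector $Y$ with density $f$, put
$$D_{\rm KL}(Y)=\int f\log\frac fg\,dx,\qquad
I(Y)=\int\big|\nabla\sqrt{f/g}\big|^2g\,dx=\frac14\int\Big|\nabla\log\frac fg\Big|^2f\,dx.$$
We set $I(Y)=\infty$ if $Y$ has no weakly differentiable density.

Let $S\subset\{1,\dots,n\}^2$ have $k\ge1$ elements, and put $X_S=(\sqrt n\gamma_{ij})_{(i,j)\in S}$. Let $d$ be the largest number of elements of $S$ in one row or one column. Let $N_2$ be the number of unordered pairs of distinct elements of $S$ lying in a common row or column. Let $N_4$ be the number of subsets of $S$ of the form $\{i_1,i_2\}\times\{j_1,j_2\}$ with $i_1\ne i_2$ and $j_1\ne j_2$. Define
$$N(S)=\tfrac32k+N_2+N_4.$$

\begin{thm}\label{main1}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every nonempty $S$ with $d\le cn$,
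\begin{equation}\label{keyres}
\Big|\frac{n^2I(X_S)}{N(S)}-1\Big|\le\frac{Cd}{n}.
\end{equation}
\item[(b)] For any sequence of nonempty sets $S_n\subset\{1,\dots,n\}^2$, we have $I(X_{S_n})\to0$ if and only if $N(S_n)=o(n^2)$.
\item[(c)] Let $n\ge5$. If $p+q\le n-4$, then
\begin{equation}\label{exact}
I(\sqrt nZ_n)=\frac{pq\,\big[(p+1)(q+1)(n-p-q-1)+2n\big]}{4n(n-p-q)(n-p-q-3)}.
\end{equation}
If $p+q\ge n-3$, then $I(\sqrt nZ_n)=\infty$.
\end{enumerate}
\end{thm}

A block with $q\le p$ has $d=p$ and $N(S)=pq(pq+p+q+3)/4$. Thus \eqref{keyres} covers the whole range $p=o(n)$ of \cite{CMXY}, and it gives \eqref{old} when $p\to\infty$. For bounded $p$ it corrects the constant in \eqref{old}; for example, one entry has $I=3/(2n(n-5))$. Formula \eqref{exact} gives $n^2I/N(S)\ge1+(p+q)/n$, so the order $d/n$ of the error cannot be improved. Part (c) also shows that a condition such as $d\le cn$ is needed in (a). Note that (a) allows $k$ to be of order $n^2$.

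Part (a) is a special case of a result on linear functionals. We write $B'$ for the transpose, $\|\cdot\|$ for the operator norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tensors. Let $B_1,\dots,B_k$ be real $n\times n$ matrices with $\tr(B_a'B_b)=\delta_{ab}$. Put
\begin{equation}\label{setup}
\begin{gathered}
X=\big(\sqrt n\tr(B_a'\Gamma_n)\big)_{1\le a\le k},\qquad
d=\max\Big\{1,\Big\|\sum_aB_aB_a'\Big\|,\Big\|\sum_aB_a'B_a\Big\|\Big\},\\
\cA=\sum_aB_a\otimes B_a,\qquad Q=\tr\big((\cA'\cA)^2\big).
\end{gathered}
\end{equation}
Let $\kappa\in(\R^k)^{\otimes4}$ be the tensor of fourth joint cumulants of $X$. It is given explicitly in \eqref{kappa} below.

\begin{thm}\label{main2}
There are absolute constants $c,C>0$ such that, if $d\le cn$, then $|\kappa|^2\le CQ/n^2$ and
$$\Big|I(X)-\frac{|\kappa|^2}{24}\Big|+\Big|D_{\rm KL}(X)-\frac{|\kappa|^2}{48}\Big|\le C\,\frac dn\,\frac Q{n^2}.$$
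In particular, $I(X)\le Ck^2/n^2$ for every orthonormal family with $k\le cn$.
\end{thm}

The last assertion strengthens the convergence in \cite{CM08} to convergence in Fisher information. The proof has five steps.

\begin{enumerate}
\item[({\bf 1}).] We write $I$ as the squared norm of a linear functional, and we evaluate it for blocks.
\item[({\bf 2}).] We expand this functional by repeated integration by parts on $O(n)$ and estimate the resulting tensors.
\item[({\bf 3}).] We bound negative moments of the smallest singular value of the differential of $\Gamma_n\mapsto X$. This step takes the place of an explicit density, and it is the source of the condition $d\le cn$.
\item[({\bf 4}).] We use these moments to remove all derivatives from the test functions, with constants independent of $k$.
\item[({\bf 5}).] We conclude that $\nabla\log(f/g)$ is close in $L^2$ to a cubic Hermite polynomial, and we compute its norm.
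\end{enumerate}

Several ingredients come from earlier work. The first integration by parts in Step 2 is the one behind \cite{Meckes08,CM08}. Its iteration follows the iterated Gamma operators of Nourdin and Peccati \cite{NP10}; see also Fathi \cite{Fathi}. The splitting and merging of traces under the Laplacian is well known, see L\'evy \cite{Levy}. Nourdin and Nualart \cite{NN} bounded the Fisher information of a Wiener chaos variable assuming negative moments of its Malliavin derivative, and Herry, Malicet and Poly \cite{HMP} established such moments for asymptotically Gaussian chaos. The leading term $|\kappa|^2/24$ has the same form as that found by Bobkov, Chistyakov and G\"otze \cite{BCG} for sums of independent symmetric variables. The interpolation between two norms in Step 3 is in the spirit of van Handel \cite{vH}.

\section{Proof of Theorems \ref{main1} and \ref{main2}}

Throughout, $U=\Gamma_n$, the notation is that of \eqref{setup}, and
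$$\theta=d/n,\qquad\rho=\sqrt Q/n.$$
Completing $(B_a)$ to an orthonormal basis shows that $d\le n$, so $1/n\le\theta\le1$. The letter $C$ and the symbol $O(\cdot)$ denote upper bounds with absolute constants, and $\|F\|_2=(\E|F|^2)^{1/2}$. From Section \ref{sec:T} on, $n$ is larger than an absolute constant. This is no restriction when $1\le d\le cn$ and $c$ is small.

\subsection{Two expressions of the Fisher information}

For a random vector $Y$ in $\R^k$ with all moments finite and a smooth map $\Phi:\R^k\to\R^k$, put
$$\cE_Y(\Phi)=\E\big[\langle Y,\Phi(Y)\rangle-\dv\Phi(Y)\big].$$
We begin with the standard dual description of $I$.

\begin{lem}\label{dual}
We have $I(Y)<\infty$ if and only if $\cE_Y$ is bounded on $C_c^\infty$ with respect to the norm $\|\Phi(Y)\|_2$. In that case $h=\nabla\log(f/g)$ satisfies
$$4I(Y)=\|h(Y)\|_2^2,\qquad\cE_Y(\Phi)=\E\langle h(Y),\Phi(Y)\rangle$$
whenever $\Phi$ and $\nabla\Phi$ have polynomial growth. Deleting coordinates of $Y$ does not increase $I$.
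\end{lem}

\begin{proof}
If $I(Y)<\infty$, the identity is an integration by parts, extended from $C_c^\infty$ by a cutoff. Conversely, suppose that $\cE_Y$ is bounded, and let $\mu$ be the law of $Y$. The Riesz theorem represents $\cE_Y$ by some $h\in L^2(\mu)$. The distributional gradient of $\mu$ is then the finite measure $(h-x)\mu$. Hence $\mu$ has a density $f$ of bounded variation, and $\nabla f=(h-x)f\in L^1$. For the last assertion, test with fields that involve only the retained coordinates.
\end{proof}

The density of a block is given in \cite[Proposition 2.1]{DEL}.

\begin{lem}\label{density}
If $p+q\le n$, then $Z_n$ has density
$$c_{n,p,q}\det(\Id_q-z'z)^{(n-p-q-1)/2}\,{\bf 1}_{\{\|z\|<1\}},$$
where $c_{n,p,q}=c_{n,q,p}$ and, for $q\le p$,
$$c_{n,p,q}=\pi^{-pq/2}\prod_{j=1}^q\frac{\Gamma((n-j+1)/2)}{\Gamma((n-p-j+1)/2)}.$$
\end{lem}

Since $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, we have
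\begin{equation}\label{cbound}
c_{n,p,q}\le(n/2\pi)^{pq/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main1}(c)]
Put $m=n-p-q-1$, and suppose first that $m\ge2$. The density $f$ of $Y=\sqrt nZ_n$ is then Lipschitz with compact support. So $\E\langle Y,\nabla\log f(Y)\rangle=-pq$, while $\E|Y|^2=pq$. As in \cite{CMXY},
$$\nabla\log f(x)=-\frac mn\,x\Big(\Id_q-\frac{x'x}n\Big)^{-1}.$$
If $\lambda_1,\dots,\lambda_q$ are the eigenvalues of $Z_n'Z_n$ and $y_i=\lambda_i/(1-\lambda_i)$, it follows that
\begin{equation}\label{blockI}
4I(Y)=\frac{m^2}n\,\E\sum_{i=1}^q(y_i+y_i^2)-pq.
\end{equation}

The first $q$ columns of $U$ have the law of $G(G'G)^{-1/2}$, where $G$ is an $n\times q$ standard Gaussian matrix. Hence the $y_i$ are distributed as the eigenvalues of $RW$, where $R$ and $W^{-1}$ are independent standard $q\times q$ Wishart matrices with $p$ and $n-p$ degrees of freedom. Wick's formula gives
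$$\E\tr(RW)=p\,\E\tr W,\qquad\E\tr\big((RW)^2\big)=p(p+1)\E\tr(W^2)+p\,\E(\tr W)^2.$$
For $m\ge3$, the inverse Wishart moments are (see \cite{vR})
$$\E W=\frac{\Id_q}m,\qquad\E[W_{ij}W_{rs}]=\frac{(m-1)\delta_{ij}\delta_{rs}+\delta_{ir}\delta_{js}+\delta_{is}\delta_{jr}}{(m+1)m(m-2)}.$$
Therefore
$$\E\sum_i(y_i+y_i^2)=\frac{pq}m+\frac{pq\,[(p+1)(m+q)+q(m-1)+2]}{(m+1)m(m-2)}=\frac{pq(m+p)(m+q)}{(m+1)m(m-2)}.$$
Now \eqref{exact} follows from \eqref{blockI} and the identity
$$m(m+p)(m+q)-n(m+1)(m-2)=(p+1)(q+1)m+2n.$$
If $m=2$, then $1/W_{11}$ has the $\chi^2_4$ law. So $\E W_{11}^2=\infty$ and $I(Y)=\infty$. Every block with $p+q\ge n-3$ contains a block with $m=2$, and Lemma \ref{dual} finishes the proof.
\end{proof}

\subsection{The expansion of $\cE_X$}\label{sec:T}

No smallness of $\theta$ is assumed in this subsection. For $\alpha=(i,j)$ with $i<j$, let $E_\alpha=e_ie_j'-e_je_i'$. Direct computation gives $\sum_\alpha E_\alpha^2=-(n-1)\Id_n$ and
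\begin{align}
\sum_\alpha\tr(YE_\alpha)\tr(ZE_\alpha)&=\tr(YZ')-\tr(YZ),\label{merge}\\
\sum_\alpha\tr(YE_\alpha ZE_\alpha)&=\tr(YZ')-\tr Y\,\tr Z.\label{split}
\end{align}
For a smooth function $F$ on $O(n)$, define
$$D_\alpha F(U)=\frac1{\sqrt{n-1}}\frac{d}{dt}F(Ue^{tE_\alpha})\Big|_{t=0},\qquad DF=(D_\alpha F)_\alpha,\qquad L=-\sum_\alpha D_\alpha^2.$$
Each $D_\alpha$ is skew-adjoint for Haar measure and commutes with the Casimir operator $L$. Also $LX=X$.

Put $W_a=B_a'U$. Let $M$ be the matrix with entries
$$M_{\alpha a}=D_\alpha X_a=\sqrt{\tfrac n{n-1}}\,\tr(W_aE_\alpha),$$
and let $\tau=M'M$. By \eqref{merge},
\begin{equation}\label{tau}
\tau_{ab}=\frac n{n-1}\big(\tr(W_aW_b')-\tr(W_aW_b)\big),\qquad
x'\tau x=\frac n{2(n-1)}|B'U-U'B|^2,
\end{equation}
where $B=\sum_ax_aB_a$. In particular $0\le\tau\le4\Id_k$. Moreover $\E\tau=\E XX'=\Id_k$. The identity $\E X_a^{2i}=(2i-1)\E[\tau_{aa}X_a^{2i-2}]$ and Minkowski's inequality give
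\begin{equation}\label{Xmom}
\E|X|^{2i}\le Ck^i,\qquad i\le5.
\end{equation}

A \emph{word} of length $\ell\ge1$ is a random tensor
$$\mathsf w[a_1,\dots,a_\ell]=n^{1-\ell/2}\tr\big(W_{a_1}^{\epsilon_1}\cdots W_{a_\ell}^{\epsilon_\ell}\big),$$
where each $\epsilon_i$ records whether the letter is transposed. A \emph{monomial} of order $j$ with $r$ factors is a tensor
$$n^{2-2r}\,\mathsf w_1\otimes\cdots\otimes\mathsf w_r,$$
where the lengths of the words add up to $j$ and the $j$ indices may be listed in any order. The number of formal monomials of order $j$ depends only on $j$.

\begin{lem}\label{Tj}
There are tensors $T_1=X$, $T_2=\tau$, $T_3,\dots,T_6$ with the following properties. Each $T_j$ is a linear combination of monomials of order $j$, with deterministic coefficients bounded by $C$. For $j\le5$, each multi-index $\mathbf a$ and each smooth $\psi$,
\begin{equation}\label{step}
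\E\big[T_j[\mathbf a]\psi(X)\big]=\E T_j[\mathbf a]\;\E\psi(X)+\sum_b\E\big[T_{j+1}[\mathbf a,b]\,\partial_b\psi(X)\big].
\end{equation}
Moreover, $\E T_j=0$ for odd $j$.
\end{lem}

\begin{proof}
Call two letters of a word \emph{linked} if they are cyclically adjacent in the order $W_aW_b'$. This product equals $B_a'B_b$ and does not depend on $U$. Each letter belongs to at most one link. Let $\deg\mathsf m$ be the number of unlinked letters of a monomial $\mathsf m$. Monomials of degree zero are constant.

Let $\mathsf m$ have $r$ factors. To compute $L\mathsf m$ we need only differentiate unlinked letters. The terms with both derivatives on one letter add up to $(\deg\mathsf m)\,\mathsf m$. By \eqref{merge}, two letters in different words give monomials with $r-1$ factors and coefficients $\pm2/(n(n-1))$. For two letters in the same word we use \eqref{split}. There $Y$ and $Z$ are nonempty products, because the two letters are not linked. We get a monomial with $r$ factors and coefficient $\pm2/(n-1)$, and one with $r+1$ factors and coefficient $\pm2n/(n-1)$.

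Thus, modulo constants, $L$ acts on the formal monomials of order $j$ and positive degree by a matrix $L_0+O(1/n)$. The matrix $L_0$ does not depend on $n$. It is triangular when the monomials are ordered by their number of factors, and its diagonal entries are the degrees. So $L_0+O(1/n)$ has a bounded inverse for large $n$.

Given $T_j$, we can therefore find a bounded combination $F_j$ of monomials of order $j$ such that $LF_j-T_j$ is constant. Taking expectations, $LF_j=T_j-\E T_j$. For $j=1$ we take $F_1=X$. Define
$$T_{j+1}[\mathbf a,b]=\sum_\alpha D_\alpha F_j[\mathbf a]\,D_\alpha X_b.$$
Then \eqref{step} is an integration by parts. By \eqref{merge}, the passage from $F_j$ to $T_{j+1}$ inserts $W_b$ or $W_b'$ into one trace and multiplies by $\pm\sqrt n/(n-1)$. So $T_{j+1}$ has the required form. The last assertion follows from the symmetry $U\mapsto-U$.
\end{proof}

A division of the indices of a tensor $T$ into two nonempty groups turns $T$ into a matrix. Let $\|T\|_{\rm fl}$ be the largest operator norm of a matrix obtained in this way.

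\begin{lem}\label{Tbounds}
We have
\begin{equation}\label{TL2}
\|T_4\|_2\le C\rho,\qquad\|T_5\|_2\le C\sqrt\theta\,\rho,
\end{equation}
and, for every $U\in O(n)$,
\begin{equation}\label{Tfl}
\|T_3\|_{\rm fl}\le C\sqrt\theta,\qquad\|T_4\|_{\rm fl}+\|T_6\|_{\rm fl}\le C\theta.
\end{equation}
\end{lem}

\begin{proof}
It suffices to treat one monomial. We use four elementary facts:
$$|\cA|^2=k,\qquad k\le nd,\qquad\|\cA\|\le d,\qquad k^2\le n^2Q.$$
The first is orthonormality, and the second follows from $k=\tr\sum_aB_aB_a'$. The third is the operator Cauchy-Schwarz inequality for $\sum_a(B_a\otimes\Id)(\Id\otimes B_a)$. The fourth is the Cauchy-Schwarz inequality for the $n^2$ squared singular values of $\cA$.

Let $\mathcal W=\sum_aW_a\otimes W_a=\cA'(U\otimes U)$. A word of length $\ell$ satisfies $|\mathsf w|^2=n^{2-\ell}\tr(\mathcal W^{\epsilon_1}\cdots\mathcal W^{\epsilon_\ell})$. H\"older's inequality for Schatten norms gives
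\begin{equation}\label{wordHS}
|\mathsf w|^2\le k\theta^{\ell-2}\quad(\ell\ge2),\qquad|\mathsf w|^2\le\rho^2\theta^{\ell-4}\quad(\ell\ge4).
\end{equation}
This proves \eqref{TL2} for monomials with one factor. A word of length one equals $X$. So by \eqref{Xmom} and \eqref{wordHS}, a monomial $\mathsf m$ of order at most five, with $r\ge2$ factors of lengths $\ell_i$, satisfies
$$\E|\mathsf m|^2\le C\,\frac{k^2}{n^4}\Big(\frac k{n^4}\Big)^{r-2}\theta^{\sum_i(\ell_i-2)_+}\le C\rho^2\,\theta^{\,r-2+\sum_i(\ell_i-2)_+}.$$
For order five the last exponent is at least one. This proves \eqref{TL2}.

We turn to \eqref{Tfl}. The matrices $W_a$ are orthonormal, and
$$\Big|\sum_aW_a^\epsilon Y_a\Big|^2\le d\sum_a|Y_a|^2$$
for all matrices $Y_a$. By induction, the linear map
\begin{equation}\label{arc}
A\longmapsto\sum A[a_1,\dots,a_i]\,W_{a_1}^{\epsilon_1}\cdots W_{a_i}^{\epsilon_i}
\end{equation}
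has norm at most $d^{(i-1)/2}$ for the Euclidean norms.

Divide the letters of a word of length $\ell$ into two nonempty groups. This cuts the cyclic word into $2b\ge2$ arcs, which belong alternately to the two groups. Pair the trace with tensors $A$ and $\tilde A$ indexed by the two groups. The result is an inner product of two tensors in $(\R^n)^{\otimes2b}$. Up to the order of their indices, these are the images of $A$ and $\tilde A$ under tensor products of maps \eqref{arc}. So the result is at most $d^{(\ell-2b)/2}|A||\tilde A|$ in absolute value. Since $d\ge1$,
$$\|\mathsf w\|_{\rm fl}\le\theta^{(\ell-2)/2}\le1.$$
Also $|\mathsf w|\le n\theta^{(\ell-1)/2}$ for all $\ell\ge1$, by \eqref{wordHS} and $|X|\le n$.

Now divide the indices of a monomial of order $j$ with $r$ factors. The operator norm is $n^{2-2r}$ times a product over the words. A word meeting both groups contributes at most $\|\mathsf w\|_{\rm fl}$, and any other word contributes $|\mathsf w|$. If $r=1$, or if $r=2$ and neither word meets both groups, the total is at most $\theta^{(j-2)/2}$. In all other cases it is at most $1/n\le\theta$.
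\end{proof}

Let $H_j(x)=(-1)^j\nabla^jg(x)/g(x)$ be the symmetric tensor of Hermite polynomials of degree $j$. It satisfies
\begin{equation}\label{Hrec}
H_{j+1}[a,\mathbf b]=x_aH_j[\mathbf b]-\partial_aH_j[\mathbf b].
\end{equation}
Since $X$ is symmetric with covariance $\Id_k$, we have $\E H_2(X)=0$ and $\E H_4(X)=\kappa$. For a vector field $\Phi$, write $(\nabla^j\Phi)[a,b_1,\dots,b_j]=\partial_{b_1}\cdots\partial_{b_j}\Phi_a$.

\begin{lem}\label{expansion}
We have $|\kappa|\le C\rho$. For every smooth $\Phi$,
\begin{equation}\label{exp}
\cE_X(\Phi)=\E\langle T_3,\nabla^2\Phi(X)\rangle=\frac16\E\langle\kappa,\nabla^3\Phi(X)\rangle+\E\langle T_5,\nabla^4\Phi(X)\rangle.
\end{equation}
For every symmetric tensor $A$ of order $j\le3$,
\begin{equation}\label{Hnorm}
\E\langle A,H_j(X)\rangle^2=j!\,|A|^2(1+O(\theta)).
\end{equation}
\end{lem}

\begin{proof}
Repeated use of \eqref{step}, with all derivatives evaluated at $X$, gives
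\begin{align*}
\cE_X(\Phi)=\E\langle T_3,\nabla^2\Phi\rangle&=\langle\E T_4,\E\nabla^3\Phi\rangle+\E\langle T_5,\nabla^4\Phi\rangle\\
&=\langle\E T_4,\E\nabla^3\Phi\rangle+\E\langle T_6,\nabla^5\Phi\rangle.
\end{align*}
Take $\Phi=H_3[\mathbf b]e_a$ and use \eqref{Hrec}. We find that $\kappa$ is the sum of the $3!$ tensors obtained from $\E T_4$ by permuting its last three indices. This proves \eqref{exp}. With Lemma \ref{Tbounds} it also gives $|\kappa|\le C\rho$ and $\|\kappa\|_{\rm fl}\le C\theta$.

Next take $\Phi=H_5[\mathbf b]e_a$. Then $\E\nabla^3\Phi=0$, because $\E H_2(X)=0$. So $\E H_6(X)$ is a sum of $5!$ index permutations of $\E T_6$, and $\|\E H_6(X)\|_{\rm fl}\le C\theta$.

The product formula for Hermite polynomials reads
$$\langle A,H_j\rangle^2=\sum_{i=0}^ji!\binom ji^2\sum_{\mathbf b\in\{1,\dots,k\}^i}\big\langle A[\mathbf b,\cdot]\otimes A[\mathbf b,\cdot],H_{2j-2i}\big\rangle.$$
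At $X$, the term $i=j$ equals $j!|A|^2$ and the term $i=j-1$ has mean zero. The other terms have mean $O(\theta|A|^2)$, by the bounds on $\E H_4(X)$ and $\E H_6(X)$.
\end{proof}

\subsection{The negative moments of $\tau$}

Let $V$ be the span of $B_1,\dots,B_k$. Put
$$\Delta B=B'U-U'B,\qquad s(U)=\min\{|\Delta B|:B\in V,\ |B|=1\}.$$
By \eqref{tau}, $\tau\ge\frac12s(U)^2\,\Id_k$.

\begin{prop}\label{negative}
There are absolute constants $c,c_1>0$ such that, if $d\le cn$, then
$$\E\big[s(U)^{-80}\,{\bf 1}_{\{s(U)<c_1\}}\big]\le e^{-n/100}.$$
\end{prop}

Let $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ be the singular values of $B$, continued by zeros. Let $\nu(B,t)$ be the number of them that exceed $t$. We first consider a fixed matrix.

\begin{lem}\label{fixed}
Let $B$ be an $n\times n$ matrix with $\sigma_j(B)>0$. Then
\begin{align}
\PP\big(\nu(\Delta B,\sigma_j(B)/10)<j/1200\big)&\le e^{-jn/40},\label{fixed1}\\
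\PP\big(|\Delta B|\le t\sigma_j(B)\big)&\le(4t)^{jn/20},\qquad0<t\le1/4.\label{fixed2}
\end{align}
\end{lem}

\begin{proof}
By the invariance of Haar measure we may take $B={\rm diag}(\sigma_1,\dots,\sigma_n)$. Put $r=\lceil j/4\rceil$ and $m=\lfloor n/4\rfloor\ge n/5$. Let the subscripts $1$ and $2$ refer to the index sets $\{1,\dots,r\}$ and $\{r+1,\dots,r+m\}$. The $(1,2)$ block of $\Delta B$ is $B_{11}Y$, where
$$Y=U_{12}-B_{11}^{-1}(U_{21})'B_{22}.$$
We have $\|Y\|\le2$ and $\sigma_i(\Delta B)\ge\sigma_j(B)\sigma_i(Y)$ for all $i$.

Condition on the first $r$ columns of $U$. This fixes $U_{21}$. The block $U_{12}$ then has the law of $(\Id_r-U_{11}U_{11}')^{1/2}Z$, where $Z$ is an $r\times m$ block of a Haar matrix of order $n-r$. The first factor is almost surely invertible. Since $2r+m+1<n$, Lemma \ref{density} shows that the conditional density of $U_{12}$ is continuous and is largest at $0$. By Fatou's lemma, the mean of this largest value is at most the unconditional density at $0$, which is $c_{n,r,m}$.

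A ball of radius $t$ in $\R^{rm}$ has volume at most $(2\pi et^2/(rm))^{rm/2}$. So \eqref{cbound} gives
$$\PP(|Y|\le t)\le\Big(\frac{ent^2}{rm}\Big)^{rm/2}\le\Big(\frac{5et^2}r\Big)^{rm/2}.$$
As $rm\ge jn/20$, this proves \eqref{fixed2}. It also shows that $|Y|^2>r/40$ with probability at least $1-e^{-jn/40}$. Since $|Y|^2\le4\nu(Y,1/10)+r/100$, we then have $\nu(Y,1/10)\ge r/300\ge j/1200$. This proves \eqref{fixed1}.
\end{proof}

To pass to all $B\in V$ we need covering estimates. On $V$ define the dual norm
$$\|B\|_*=\max\{\langle B,Y\rangle:Y\in V,\ \|Y\|\le1\}.$$
Let $\cK_*$, $\cK_2$ and $\cK_\infty$ be the unit balls in $V$ of $\|\cdot\|_*$, $|\cdot|$ and $\|\cdot\|$. Put $w=\E\|\sum_ag_aB_a\|$, where the $g_a$ are independent standard normals.

Bandeira, Boedihardjo and van Handel \cite[Corollary 2.2 and Lemma 2.5]{BBvH} proved that every centered Gaussian $n\times n$ matrix $Y$ satisfies
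$$\E\|Y\|\le2\sigma+C\sqrt{\sigma v}\,(\log n)^{3/4}.$$
Here $\sigma^2=\max(\|\E YY'\|,\|\E Y'Y\|)$, and $v^2$ is the operator norm of the covariance matrix of the entries. In our case $\sigma^2\le d$ and $v=1$, so
\begin{equation}\label{width}
w^2\le C(d+\log^3n).
\end{equation}
Since $1\le d\le cn$, we can make $w^2/n$ smaller than any given absolute constant by taking $c$ small.

Let $\mathcal H(K,K')$ be the logarithm of the least number of translates of $K'$ that cover $K$. Sudakov's inequality and its dual \cite[Section 3.3]{LT} state that
\begin{equation}\label{sudakov}
\mathcal H(R\cK_*,\cK_2)\le Cw^2R^2,\qquad\mathcal H(R\cK_2,\cK_\infty)\le Cw^2R^2\qquad(R>0).
\end{equation}
Covering first by translates of $\sqrt R\,\cK_2$, we deduce that
\begin{equation}\label{sudakov2}
\mathcal H(R\cK_*,\cK_\infty)\le Cw^2R.
\end{equation}

\begin{lem}\label{typical}
If $d\le cn$, then $\PP(s(U)<c_1)\le2e^{-n/80}$ for an absolute constant $c_1>0$.
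\end{lem}

\begin{proof}
Put $R=2\cdot52^2$. By \eqref{width} and \eqref{sudakov2}, for each $1\le j\le n$ the set $Rj\cK_*$ has a $1$-net $\mathcal N_j$ in operator norm with at most $e^{jn/80}$ points. By \eqref{fixed1}, the following holds with probability at least $1-2e^{-n/80}$:
\begin{equation}\label{event}
\nu(\Delta Y,5)\ge j/1200\quad\text{for all $j$ and all $Y\in\mathcal N_j$ with $\sigma_j(Y)\ge50$.}
\end{equation}
Assume \eqref{event} and fix $B\in V$. For $t>0$, let $\pi_t$ be the point of $t\cK_\infty$ nearest to $B$ in the Euclidean norm, and put $B(t)=B-\pi_t$. We claim that
\begin{equation}\label{count}
\nu(B,52t)\le1200\,\nu(\Delta B,t)+\frac{\|B(t)\|_*}{Rt}.
\end{equation}
Let $j=\nu(B,52t)$. The claim is clear if $j=0$ or $\|B(t)\|_*>Rjt$. Otherwise some $Y\in\mathcal N_j$ has $\|B(t)/t-Y\|\le1$, and so $\|B/t-Y\|\le2$. Hence $\sigma_j(Y)\ge50$ and $\|\Delta B/t-\Delta Y\|\le4$. Weyl's inequality and \eqref{event} give $\nu(\Delta B,t)\ge\nu(\Delta Y,5)\ge j/1200$. This proves \eqref{count}.

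The nearest point satisfies $\langle\pi_t,B(t)\rangle=t\|B(t)\|_*$, and $\langle\pi_t,Y\rangle\le t\|Y\|_*$ for all $Y\in V$. Consequently
$$\tfrac12|B(t)|^2=\max_{Y\in V}\big\{\langle B,Y\rangle-\tfrac12|Y|^2-t\|Y\|_*\big\},$$
and the maximum is attained at $Y=B(t)$. The left side is therefore convex in $t$, with subgradient $-\|B(t)\|_*$. It decreases from $|B|^2/2$ to $0$, so
$$\int_0^\infty\|B(t)\|_*\,dt=\tfrac12|B|^2.$$
Multiply \eqref{count} by $2t$ and integrate, using $\int_0^\infty2t\,\nu(Y,t)\,dt=|Y|^2$. We obtain
$$\frac{|B|^2}{52^2}\le1200\,|\Delta B|^2+\frac{|B|^2}R.$$
The lemma follows with $c_1=(1200R)^{-1/2}$.
\end{proof}

\begin{lem}\label{tiny}
If $d\le cn$ and $0<\varepsilon\le n^{-4\sqrt n}$, then $\PP(s(U)\le\varepsilon)\le4\varepsilon^{\sqrt n/160}$.
\end{lem}

\begin{proof}
For $1\le j\le n$ and $0<\delta\le n^{-2}$, define
$$\mathcal T(j,\delta)=\{B\in V:|B|=1,\ \sigma_j(B)>\delta,\ \sigma_{4j+1}(B)\le\delta^2\}.$$
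Consider a subset of Euclidean diameter at most $\eta$, where $\eta\ge16\sqrt n\delta^2$, and fix a point $Y$ in it. For every $B$ in the subset, $B-Y$ is within $2\sqrt n\delta^2\le\eta/8$ of a matrix $Z$ with rank at most $8j$ and $|Z|\le2\eta$. The orthogonal projection of $Z$ onto $V$ has $\|\cdot\|_*$-norm at most $\sum_i\sigma_i(Z)\le2\eta\sqrt{8j}$. So the subset lies in
$$Y+2\eta\sqrt{8j}\,\cK_*+\frac\eta8\,\cK_2.$$
By \eqref{sudakov} it can be split into at most $e^{Cw^2j}$ parts of diameter at most $\eta/2$.

Start from $\eta=2$ and repeat this at most $\log_2(\delta^{-2})$ times. By \eqref{width}, we split $\mathcal T(j,\delta)$ into at most $\delta^{-jn/80}$ parts of diameter at most $16\sqrt n\delta^2$. Choose one point in each part. If $|\Delta B|\le\delta^2$ for some $B\in\mathcal T(j,\delta)$, then one of the chosen points $Y$ satisfies
$$|\Delta Y|\le33\sqrt n\delta^2\le33\sqrt n\delta\,\sigma_j(Y).$$
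Since $132\sqrt n\delta\le\sqrt\delta$, the estimate \eqref{fixed2} and a union bound give
\begin{equation}\label{stratum}
\PP\big(|\Delta B|\le\delta^2\text{ for some }B\in\mathcal T(j,\delta)\big)\le\delta^{jn/80}.
\end{equation}

Now write $\varepsilon=\delta^{2\sqrt n}$, so that $\delta\le n^{-2}$. Put $\delta_l=\delta^{2^l}$. For a unit vector $B\in V$ let $j_l=\nu(B,\delta_l)$. Then $1\le j_l\le n$ for all $l\ge0$, so $j_{l+1}\le4j_l$ for some $l\le\log_4n$. For this $l$ we have $B\in\mathcal T(j_l,\delta_l)$ and $\varepsilon\le\delta_l^2$. Hence, by \eqref{stratum},
$$\PP(s(U)\le\varepsilon)\le\sum_{l\ge0}\sum_{j\ge1}\delta_l^{\,jn/80}\le4\delta^{n/80}=4\varepsilon^{\sqrt n/160}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{negative}]
Put $\varepsilon_0=n^{-4\sqrt n}$. By Lemmas \ref{typical} and \ref{tiny}, the expectation is at most
$$2e^{-n/80}\varepsilon_0^{-80}+320\int_0^{\varepsilon_0}\varepsilon^{\sqrt n/160-81}\,d\varepsilon.$$
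This is at most $e^{-n/100}$ for large $n$.
\end{proof}

\subsection{Integration by parts}

From now on $c$ is as in Proposition \ref{negative}.

\begin{lem}\label{ibp}
Let $d\le cn$ and $m\le4$. Let $F:O(n)\to(\R^k)^{\otimes m}$ have coordinates that are polynomials of degree at most five. Then, for every smooth $\psi:\R^k\to\R$,
$$\big|\E\langle F,\nabla^m\psi(X)\rangle\big|\le C\,\|F\|_2\,\|\psi(X)\|_2.$$
\end{lem}

\begin{proof}
We first collect some bounds on $D$. Its adjoint is $D^*Y=-\sum_\alpha D_\alpha Y_\alpha$. The operators $D$ and $D^*$ commute with $L=D^*D$. On the eigenspace of $L$ with eigenvalue $\lambda$, both have norm $\sqrt\lambda$. So for smooth tensor-valued $Y$ we have $\|D^iY\|_2=\|L^{i/2}Y\|_2$, and
\begin{equation}\label{Dstar}
\|D^iD^*Y\|_2\le\|D^{i+1}Y\|_2,\qquad|D^iD^*Y|\le n\,|D^{i+1}Y|.
\end{equation}
The second bound is the Cauchy-Schwarz inequality in $\alpha$.

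Write $|Y|_j=\sum_{i=0}^j|D^iY|$. We have $L(U^{\otimes j})=U^{\otimes j}\Omega_j$, where
$$\Omega_j=\frac1{n-1}\sum_\alpha\hat E_\alpha'\hat E_\alpha$$
and $\hat E_\alpha$ is the sum of the $j$ copies of $E_\alpha$ acting on the tensor factors. By Cauchy-Schwarz, $0\le\Omega_j\le j^2$. So the space $\mathcal P$ of polynomials of degree at most five is spanned by eigenfunctions of $L$ with eigenvalues at most $25$. By translation invariance, the squares of an orthonormal basis of $\mathcal P$ add up to the constant $\dim\mathcal P\le Cn^{10}$. Therefore
\begin{equation}\label{poly}
\big\||F|_4\big\|_2\le C\|F\|_2,\qquad\sup_U|F|_4\le Cn^5\|F\|_2.
\end{equation}

For a matrix-valued function $A$, define pointwise
$$[A]_j=\sup_{|x|=1}|D^j(Ax)|,$$
where $x$ runs over constant vectors. The Leibniz rule gives
$$[A\tilde A]_j\le\sum_i\binom ji[A]_i[\tilde A]_{j-i}.$$
Let $B=\sum_ax_aB_a$. Then
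$$(Mx)_\alpha=\sqrt{\tfrac n{n-1}}\tr(B'UE_\alpha),\qquad(\tau x)_a=\tfrac n{n-1}\big(x_a-\langle B_a,UB'U\rangle\big).$$
For every matrix $Y$ we have
$$\sum_\alpha\big(\tr(YE_\alpha)\big)^2\le2|Y|^2,\qquad\sum_\alpha|YE_\alpha|^2=\sum_\alpha|E_\alpha Y|^2=(n-1)|Y|^2.$$
Hence $|D^j(B'U)|=|x|$ and $|D^j(UB'U)|\le2^j|x|$. It follows that $[M]_j+[\tau]_j\le C$ for $j\le4$.

Put $\Lambda=1+2s(U)^{-2}$. For $\varepsilon>0$ we have $\|(\tau+\varepsilon)^{-1}\|\le\Lambda$. Differentiating $(\tau+\varepsilon)(\tau+\varepsilon)^{-1}=\Id_k$ gives, by induction, $[(\tau+\varepsilon)^{-1}]_j\le C\Lambda^{j+1}$. So the smooth function $R_\varepsilon=M(\tau+\varepsilon)^{-1}$ satisfies
\begin{equation}\label{Reps}
[R_\varepsilon]_j\le C\Lambda^5,\qquad j\le4,
\end{equation}
uniformly in $\varepsilon$.

Define $F_0=F$ and $F_{l+1}=D^*(R_\varepsilon F_l)$ for $l<m$. Here $R_\varepsilon$ acts on the last index, and $D^*$ contracts the resulting index $\alpha$. Thus $F_l$ has order $m-l$. Put $\xi_l=|F_l|_{m-l}$. By \eqref{Dstar}, \eqref{Reps} and the Leibniz rule,
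$$\xi_{l+1}\le Cn\Lambda^5\xi_l,\qquad\|\xi_{l+1}\|_2\le C\|\Lambda^5\xi_l\|_2.$$
The first inequality and \eqref{poly} give $\xi_l\le Cn^8\Lambda^{15}\|F\|_2$ for $l\le3$. We use this in the second inequality on the event $\{s(U)<c_1\}$. On the complement, $\Lambda\le C$. By Proposition \ref{negative},
$$\|\xi_{l+1}\|_2\le C\|\xi_l\|_2+Cn^8\|F\|_2\,\big\|\Lambda^{20}{\bf 1}_{\{s(U)<c_1\}}\big\|_2\le C\|\xi_l\|_2+C\|F\|_2.$$
Hence $\|F_l\|_2\le C\|F\|_2$ for all $l\le m$, uniformly in $\varepsilon$.

Finally, $D(\phi(X))=M\nabla\phi(X)$ for smooth $\phi$, and $M'R_\varepsilon=\Id_k-\varepsilon(\tau+\varepsilon)^{-1}$. Therefore
$$\big|\E\langle F_{l+1},\nabla^{m-l-1}\psi(X)\rangle-\E\langle F_l,\nabla^{m-l}\psi(X)\rangle\big|\le\varepsilon\,\|\Lambda\|_2\|F_l\|_2\sup_{|x|\le n}|\nabla^{m-l}\psi(x)|.$$
Sum over $l$, use $|\E[F_m\psi(X)]|\le C\|F\|_2\|\psi(X)\|_2$, and let $\varepsilon\to0$.
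\end{proof}

For a Gaussian vector, the two expectations in the next lemma are equal.

\begin{lem}\label{hermite}
Let $d\le cn$. For every symmetric tensor $A$ of order $j\le3$ and every smooth $\psi$,
$$\big|\E[\langle A,H_j(X)\rangle\psi(X)]-\E\langle A,\nabla^j\psi(X)\rangle\big|\le C\sqrt\theta\,|A|\,\|\psi(X)\|_2.$$
\end{lem}

\begin{proof}
Put $z_i=\E\langle A,H_i(X)\otimes\nabla^{j-i}\psi(X)\rangle$. It suffices to bound $z_i-z_{i-1}$ for $1\le i\le j$. For multi-indices $\mathbf b$ of length $j-i$, define
$$F[a,\mathbf b]=\langle A[a,\mathbf b,\cdot],H_{i-1}\rangle,\qquad\Phi_a=\sum_{\mathbf b}F[a,\mathbf b]\,\partial_{\mathbf b}\psi.$$
By \eqref{Hrec} and \eqref{exp},
$$z_i-z_{i-1}=\cE_X(\Phi)=\E\langle T_3,\nabla^2\Phi(X)\rangle.$$
By \eqref{Hnorm}, $\|F(X)\|_2+\|\nabla F(X)\|_2\le C|A|$.

Expand $\nabla^2\Phi$ by the Leibniz rule. Each term with at most one derivative on $F$ has the form $\E\langle\tilde F,\nabla^m\psi(X)\rangle$ with $m\le4$. Here $\tilde F$ is a contraction of $T_3$ with $F(X)$ over one index, or with $\nabla F(X)$ over two indices. It is a polynomial of degree at most five, and $\|\tilde F\|_2\le C\sqrt\theta|A|$ by \eqref{Tfl}. Lemma \ref{ibp} gives the required bound.

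The term with two derivatives on $F$ vanishes unless $i=j=3$. In that case \eqref{step} shows that it equals
$$2\E[\langle T_3,A\rangle\psi(X)]=2\E\langle T_4,A\otimes\nabla\psi(X)\rangle.$$
By \eqref{Tfl} and Lemma \ref{ibp}, this is $O(\theta|A|\|\psi(X)\|_2)$.
\end{proof}

\subsection{The final statement}

Define the cubic vector field $\Psi$ by $\Psi_a=\langle\kappa[a,\cdot],H_3\rangle$. By \eqref{Hrec} and \eqref{Hnorm}, and with no condition on $d$,
\begin{equation}\label{Psi}
\cE_X(\Psi)=\langle\kappa,\E H_4(X)\rangle=|\kappa|^2,\qquad\|\Psi(X)\|_2^2=6|\kappa|^2(1+O(\theta)).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main2}]
The bound on $\kappa$ is in Lemma \ref{expansion}. Consider the last expression in \eqref{exp}. For each coordinate $\Phi_a$, apply Lemma \ref{hermite} to the first term and Lemma \ref{ibp} to the second. Sum over $a$, using the Cauchy-Schwarz inequality and \eqref{TL2}. This gives
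$$\Big|\cE_X(\Phi)-\frac16\E\langle\Psi(X),\Phi(X)\rangle\Big|\le C\sqrt\theta\,\rho\,\|\Phi(X)\|_2.$$
By Lemma \ref{dual}, $I(X)$ is finite, and $h=\nabla\log(f/g)$ satisfies
$$\big\|h(X)-\tfrac16\Psi(X)\big\|_2\le C\sqrt\theta\,\rho.$$
Together with \eqref{Psi}, this yields
\begin{equation}\label{pyth}
4I(X)=\big\|h(X)-\tfrac16\Psi(X)\big\|_2^2+\frac13\cE_X(\Psi)-\frac1{36}\|\Psi(X)\|_2^2=\frac{|\kappa|^2}6+O(\theta\rho^2).
\end{equation}
This is the assertion on $I(X)$. Since $d\le k$ and $Q\le|\cA|^4=k^2$, the last statement of the theorem follows as well.

For the Kullback-Leibler divergence, let $G$ be an independent standard Gaussian vector. For $t>0$ put
$$u=e^{-t},\qquad v=\sqrt{1-u^2},\qquad Y_t=uX+vG.$$
Gaussian integration by parts gives $\cE_{Y_t}(\Phi)=u\,\E_G\,\cE_X(\Phi(u\,\cdot+vG))$ for $\Phi\in C_c^\infty$. So \eqref{exp} and Lemma \ref{ibp} give
\begin{equation}\label{OU1}
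\cE_{Y_t}(\Phi)=\frac{u^4}6\E\langle\kappa,\nabla^3\Phi(Y_t)\rangle+O\big(u\sqrt\theta\,\rho\,\|\Phi(Y_t)\|_2\big).
\end{equation}
For a symmetric tensor $A$ of order three, the addition formula is
$$\langle A,H_3(Y_t)\rangle=\sum_{j=0}^3\binom3ju^jv^{3-j}\langle A,H_j(X)\otimes H_{3-j}(G)\rangle.$$
Multiply by $\psi(Y_t)$, where $\psi\in C_c^\infty$. Apply Lemma \ref{hermite} conditionally on $G$, and then integrate by parts in $G$. The contraction of $A$ with $H_{3-j}(G)$ has $L^2$ norm at most $\sqrt6|A|$, and $\sum_j\binom3ju^{2j}v^{6-2j}=1$. Therefore
\begin{equation}\label{OU2}
\E[\langle A,H_3(Y_t)\rangle\psi(Y_t)]=\E\langle A,\nabla^3\psi(Y_t)\rangle+O\big(\sqrt\theta\,|A|\,\|\psi(Y_t)\|_2\big).
\end{equation}
By \eqref{OU1} and \eqref{OU2}, the function $h_t$ that represents $\cE_{Y_t}$ satisfies
$$\big\|h_t(Y_t)-\tfrac16u^4\Psi(Y_t)\big\|_2\le Cu\sqrt\theta\,\rho.$$

We have $\E H_j(Y_t)=u^j\E H_j(X)$. Hence $\cE_{Y_t}(\Psi)=u^4|\kappa|^2$, and the proof of \eqref{Hnorm} applies to $Y_t$. The computation \eqref{pyth} now gives
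$$4I(Y_t)=\tfrac16e^{-8t}|\kappa|^2+O(e^{-2t}\theta\rho^2).$$
It remains to use de Bruijn's identity $D_{\rm KL}(X)=\int_0^\infty4I(Y_t)\,dt$; see \cite[Chapter 5]{BGL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}(a) and (b)]
We first compute $\kappa$. Let $B=\sum_ax_aB_a$. The variable $\tr(B'U)$ has the law of $\sum_i\sigma_i(B)\gamma_{ii}$. The fourth moments of the entries are (see \cite{CM08})
$$\E\gamma_{11}^4=\frac3{n(n+2)},\qquad\E\gamma_{11}^2\gamma_{22}^2=\frac{n+1}{n(n-1)(n+2)}.$$
Products in which some $\gamma_{ii}$ has an odd power have mean zero. Hence
\begin{equation}\label{kappa}
\langle\kappa,x^{\otimes4}\rangle=\E\langle x,X\rangle^4-3|x|^4=-\frac{6\,\big[n\tr((B'B)^2)-|x|^4\big]}{(n-1)(n+2)}.
\end{equation}

Now let the $B_a$ be the matrix units $e_ie_j'$ with $(i,j)\in S$. Then $X=X_S$, and the two definitions of $d$ agree. The matrix $\cA$ has the same nonzero singular values as the indicator matrix of $S$. Therefore
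$$Q=k+2N_2+4N_4\le4N(S).$$
Counting ordered pairs in a common row or column, and using Cauchy-Schwarz over the rows, we also get
\begin{equation}\label{counts}
\max(d^2,k^2/n)\le k+2N_2\le2N(S).
\end{equation}

Let $A_1$ and $A_2$ be the symmetric tensors of the quartic forms $\tr((B'B)^2)$ and $|x|^4$. We have
$$\tr((B'B)^2)=\sum_ax_a^4+2\sum_{\{a,b\}}x_a^2x_b^2+4\sum_{\{a_1,\dots,a_4\}}x_{a_1}x_{a_2}x_{a_3}x_{a_4},$$
where the last two sums run over the $N_2$ pairs and the $N_4$ rectangles. The symmetric tensor of a quartic form $\sum_\beta c_\beta x^\beta$ has squared norm $\sum_\beta c_\beta^2\beta!/4!$. Thus
$$|A_1|^2=\tfrac23N(S),\qquad\langle A_1,A_2\rangle=k+\tfrac23N_2\le\tfrac23N(S),\qquad|A_2|^2=\tfrac13k(k+2)\le2nN(S).$$
By \eqref{kappa},
\begin{equation}\label{kappaS}
|\kappa|^2=\frac{36\,|nA_1-A_2|^2}{(n-1)^2(n+2)^2}=\frac{24N(S)}{n^2}\Big(1+O\Big(\frac1n\Big)\Big).
\end{equation}
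Part (a) now follows from Theorem \ref{main2}.

Suppose that $N(S_n)=o(n^2)$. Then $d=o(n)$ by \eqref{counts}, and (a) gives $I(X_{S_n})\to0$. Conversely, let $S$ be any nonempty set with $I(X_S)<\infty$, and let $n$ be large. Lemma \ref{dual} and \eqref{Psi} give
$$|\kappa|^2=\cE_X(\Psi)\le2\sqrt{I(X_S)}\,\|\Psi(X)\|_2\le C\sqrt{I(X_S)}\,|\kappa|.$$
So $N(S)\le Cn^2I(X_S)$ by \eqref{kappaS}. This proves (b).
\end{proof}

\begin{rmk}
For $d\le cn$, Theorem \ref{main2} and \eqref{kappaS} also give
$$D_{\rm KL}(X_S)=\frac{N(S)}{2n^2}\Big(1+O\Big(\frac dn\Big)\Big).$$
In our normalization the Gaussian logarithmic Sobolev inequality reads $D_{\rm KL}\le2I$. When $d=o(n)$, the ratio of its right side to its left side therefore tends to $4$, whatever the shape of $S$.
\end{rmk}

\begin{rmk}
A block can be approximated in Fisher information only if it has $o(n)$ entries. Other sets can be much larger. For instance, the whole diagonal has $I(X_S)=\frac3{2n}(1+O(1/n))$. By \eqref{counts} and Theorem \ref{main1}(b), $I(X_S)\to0$ forces $k=o(n^{3/2})$, and every such size occurs.

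To see this, take a prime $r\in[\sqrt n/2,\sqrt n]$ and label $r^2$ rows and $r^2$ columns by $\mathbb F_r^2$. Use the classical point-line incidence pattern, in which row $(x,y)$ meets column $(a,b)$ when $y+b=ax$. It contains no rectangle. The value of $a-x$ splits it into $r$ permutation patterns of size $r^2$. Choosing $k$ positions from $\lceil k/r^2\rceil$ of these gives $d\le4k/n+1$. Hence $N(S)\le\frac32k+kd=o(n^2)$ when $k=o(n^{3/2})$.
\end{rmk}

\end{document}
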